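\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QBFS}{\textnormal{Q-BFS}}
\newcommand{\LBFS}{\textnormal{L-BFS}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Faster Bidirectional Search on Scale-Free Networks,\\ with Matching Lower Bounds for Chung-Lu Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

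\begin{abstract}
Bidirectional Breadth-First Search (BFS) can connect two vertices of a scale-free network after inspecting a tiny part of it. Cerf et al.\ analyzed it on Chung-Lu graphs with $n$ vertices and power-law exponent $\tau\in(2,3)$. For random endpoints they find a shortest path in time $n^{1/2+o(1)}$, and a path with additive error at most $1$ in time $n^{(\tau-2)/(\tau-1)+o(1)}$. For adversarial endpoints they achieve error $1$ in time $n^{1/2+o(1)}$.

We lower these exponents. Suppose first that one can ask whether two given vertices are adjacent, as is the case when the adjacency arrays are sorted. Then we find an \emph{exact} shortest path in time $n^{(\tau-2)/(\tau-1)+o(1)}$, achieve error $1$ in time $n^{2(\tau-2)/(\tau+1)+o(1)}$, and achieve error $2$ in time $n^{(\tau-2)/2+o(1)}$. Without such edge queries, we reduce the adversarial bound for error $1$ to $n^{1/(5-\tau)+o(1)}$. The algorithms are correct on every graph. The runtime bounds hold with high probability for \emph{all} pairs of endpoints, on Chung-Lu graphs and on Geometric Inhomogeneous Random Graphs. On Chung-Lu graphs with randomly ordered adjacency lists, we prove that all four exponents are optimal among algorithms that never err. In the same setting, the two exponents of Cerf et al.\ for random endpoints cannot be lowered without edge queries.
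\end{abstract}

\section{Introduction}\label{sec:intro}

Searching for a path from both of its ends is an old idea~\cite{pohl}. It gains nothing in the worst case, but on networks with heterogeneous degrees it is often far faster than a one-sided search. Random graph models explain this effect. Borassi and Natale~\cite{borassi} bounded the runtime of a layer-balanced bidirectional BFS by $n^{(4-\tau)/2+o(1)}$ on random graphs with power-law exponent $\tau\in(2,3)$. Sublinear bounds are also known for hyperbolic random graphs~\cite{blasius} and for expanders~\cite{alon}.

Our starting point is the work of Cerf, Dayan, De Ambroggio, Kaufmann, Lengler and Schaller~\cite{cerf}, who balance the two searches vertex by vertex or edge by edge. For uniformly random endpoints, their Theorem~1.1 gives additive error $1$ in time $n^{(\tau-2)/(\tau-1)+o(1)}$, and their Theorem~1.2 gives a shortest path in time $n^{1/2+o(1)}$. Their Theorem~1.3 gives error $1$ in time $n^{1/2+o(1)}$ for endpoints chosen by an adversary who knows the expected degrees. They also announce, without details, an exact algorithm with runtime $n^{\tau-2+o(1)}$ that uses edge queries.

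To our knowledge these are still the best bounds without preprocessing. Mao~\cite{mao} recently gave a pruned search with stated runtime $O(n^{(1-1/\log\log n)/2})$ and multiplicative error $41/32$. Basu et al.~\cite{basu} obtain $n^{o(1)}$ queries per pair and additive error $O(\log\log n)$ after building an index, and show that $n^{\Omega(1)}$ queries are needed without one. Query lower bounds for Erd\H{o}s--R\'enyi and random regular graphs appear in~\cite{alon}.

We use the standard ways of accessing a graph~\cite{kaufman}. An algorithm may always look up the degree of a vertex and the $j$-th entry of its adjacency list. An \emph{edge query} asks whether two given vertices are adjacent. If the lists are arrays sorted by vertex name, binary search answers it in time $O(\log n)$. We call an algorithm \emph{$r$-correct} if, for every graph, every order of the lists and every outcome of its random choices, it outputs an $s_0$--$s_1$ path of length at most $\dist(s_0,s_1)+r$, or correctly reports that there is no path. The algorithms of~\cite{cerf} come with guarantees of this kind. For $r=\infty$ any path is acceptable.

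Four exponents will appear. For $\tau\in(2,3)$ they are ordered as follows:
\[
\rho_2:=\frac{\tau-2}{2}\;<\;\rho_1:=\frac{2(\tau-2)}{\tau+1}\;<\;\rho_0:=\frac{\tau-2}{\tau-1}\;<\;\sigma:=\frac1{5-\tau}\;<\;\frac12 .
\]
Our host graphs are Chung-Lu graphs and Geometric Inhomogeneous Random Graphs (GIRGs), defined in Section~\ref{sec:model}. The first result concerns an algorithm $\QBFS_r$ that uses edge queries.

\begin{theorem}\label{thm:query}
Let $r\in\{0,1,2\}$. The algorithm $\QBFS_r$, which uses edge queries, is $r$-correct. If $\cG$ is a Chung-Lu graph or a GIRG on $n$ vertices with $\tau\in(2,3)$, then with high probability $\cG$ has the following property. For every pair $s_0,s_1$, the run $\QBFS_r(\cG,s_0,s_1)$ takes time at most $n^{\rho_r+o(1)}$, with probability $1-n^{-\omega(1)}$ over its own random choices.
\end{theorem}

Thus edge queries give an exact answer, for the worst pair, within the time that~\cite{cerf} needs for an approximate answer for a random pair. The exponent $\rho_0$ is smaller than both $1/2$ and $\tau-2$, and error $1$ becomes polynomially cheaper as well. Without edge queries we can still improve the adversarial bound, even against an adversary who sees the whole graph.

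\begin{theorem}\label{thm:list}
The algorithm $\LBFS$, which uses no edge queries, is $1$-correct. If $\cG$ is a Chung-Lu graph or a GIRG on $n$ vertices with $\tau\in(2,3)$, then with high probability $\cG$ has the following property. For every pair $s_0,s_1$, the run $\LBFS(\cG,s_0,s_1)$ takes time at most $n^{1/(5-\tau)+o(1)}$, with probability $1-n^{-\omega(1)}$ over its own random choices.
\end{theorem}

Neither algorithm needs to know $\tau$, the weights or the positions. Our last result gives matching lower bounds. They apply to all $r$-correct algorithms, whether or not these resemble a BFS.

\begin{theorem}\label{thm:lower}
Let $\cG$ be a Chung-Lu graph on $n$ vertices with $\tau\in(2,3)$ whose adjacency lists are in independent uniformly random orders, and let $\eps>0$. There is $c>0$ such that, for large $n$, every $r$-correct algorithm makes more than $n^{\rho-\eps}$ queries with probability at least $c$ in each of the following cases.
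\begin{enumerate}[label=(\roman*)]
\item Edge queries are allowed, $s_0,s_1$ are uniformly random, $r\in\{0,1,2,\dots,\infty\}$ and $\rho=\rho_{\min\{r,2\}}$.
\item Edge queries are forbidden, $s_0,s_1$ are uniformly random, and either $r=0$ and $\rho=1/2$, or $1\le r\le\infty$ and $\rho=\rho_0$.
\item Edge queries are forbidden, $s_0,s_1$ are chosen by a suitable adversary who sees only the weights, $r=1$ and $\rho=\sigma$.
\end{enumerate}
\end{theorem}

By part~(ii), the exponents in Theorems~1.1 and~1.2 of~\cite{cerf} are optimal for unordered lists. Some additional access, such as edge queries, is therefore necessary in Theorem~\ref{thm:query}. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|l|l}
edge queries & error & exponent in \cite{cerf} & this paper\\ \hline
yes & $0$ & $\min\{\frac12,\tau-2\}$, random pair & $\frac{\tau-2}{\tau-1}$, all pairs\\
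yes & $1$ & $\frac{\tau-2}{\tau-1}$, random pair & $\frac{2(\tau-2)}{\tau+1}$, all pairs\\
yes & $\ge2$ & $\frac{\tau-2}{\tau-1}$, random pair & $\frac{\tau-2}{2}$, all pairs\\
no & $1$ & $\frac12$, adversarial pair & $\frac1{5-\tau}$, all pairs\\
no & $0$ & $\frac12$, random pair & matching lower bound\\
no & $\ge 1$ & $\frac{\tau-2}{\tau-1}$, random pair & matching lower bound
\end{tabular}
\caption{Runtime exponents. The new ones are optimal in the sense of Theorem~\ref{thm:lower}.}\label{tab}
\end{table}

\paragraph*{Proof idea}
Write $\gamma=\tau-2$. We grow a BFS ball around each endpoint until the next layer would cost more than a budget $T$. The main structural fact is that in \emph{every} ball that is not too large, one vertex carries an $n^{-o(1)}$ fraction of the total weight. The algorithms recognize such a hub by its degree and sample its neighbors to find short connections.

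As observed in~\cite{cerf}, exactness then hinges on whether an edge joins the two outermost layers. The hardest case is that both layers have total degree about $n^{1/2}$ and size about $n^{\gamma/2}$. Expanding one layer costs $n^{1/2}$ and querying all pairs costs $n^{\gamma}$; these are the two options considered in~\cite{cerf}. However, the first cost comes from a few vertices of large degree, and the second from many vertices of small degree. We expand the vertices of degree below $\theta$, at cost $n^{\gamma/2}\theta^{1-\gamma}$, and query the remaining $n^\gamma\theta^{-2\gamma}$ pairs. The two costs balance at $n^{\rho_0}$. For error $1$ it suffices either to decide this question or to find a common neighbor of the hubs, and the two tasks are never both at their hardest. Without edge queries, a common neighbor is found either as a collision of the two samples, as in~\cite{cerf}, or by reading the lists of sampled vertices of the right degree.

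For the lower bounds, we show that $T$ queries only reach vertices of total degree about $T^{1/\gamma}$, which limits the paths that can be found. An algorithm that never errs must in addition exclude every shortcut that could be hidden in the unread part of the input.

Several tools are borrowed. Splitting by a degree threshold is familiar from triangle detection~\cite{ayz}, and steering a search towards large degrees from~\cite{adamic}. The doubly exponential growth of weights along a BFS underlies the known distance results for these models~\cite{chunglu,hhz,hk,bkl-dist}, and Lemma~\ref{lem:tuned} is a variant of arguments in~\cite{hhz,hk}. Lemma~\ref{lem:switch} uses the switching method~\cite{mckay}; see~\cite{gao} for power-law degrees. Rewiring unread edges, as in Lemma~\ref{lem:rewire}, is used in~\cite{haeupler}.

\paragraph*{Scope of the results}
The runtime proofs in~\cite{cerf} are written for Chung-Lu graphs, and GIRGs are discussed informally. Our upper bounds are proved for both models. The lower bounds are proved only for Chung-Lu graphs. They do not cover algorithms that may err, nor sorted lists, which might reveal more than edge queries do.

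\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:model} defines the models and establishes the properties we need. Section~\ref{sec:proofs} proves correctness, the runtime bounds and the lower bounds, in this order.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Graphs are simple and undirected, with vertex set $\cV=[n]$ and edge set $\cE$. We write $\Gamma(v)$ for the neighborhood of $v$, $\Gamma_k(s)$ for the \emph{layer} of vertices at distance exactly $k$ from $s$, and $B_k(s)$ for the \emph{ball} of vertices at distance at most $k$. By convention $B_{-1}(s)=\emptyset$. For $A\subseteq\cV$ let $\vol(A)=\sum_{v\in A}\deg(v)$. When vertices have weights $W_v$, let $W(A)=\sum_{v\in A}W_v$ and $M_k(s)=\max_{v\in B_k(s)}W_v$.

Throughout, $n$ is large and \emph{whp} means with probability $1-o(1)$. We put
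\[
\gamma=\tau-2\in(0,1),\qquad a=\frac{\gamma}{1+\gamma},\qquad L=\log n,\qquad \Lambda=\exp\big((\log\log n)^3\big).
\]
Then $1-a=\frac1{1+\gamma}=\frac a\gamma$, and $\rho_0=a$, $\rho_1=\frac{2\gamma}{3+\gamma}$, $\rho_2=\frac\gamma2$, $\sigma=\frac1{3-\gamma}$.

We write $f\lesssim g$ if $f\le g\cdot\exp(O((\log\log n)^2))$, and $f\ll g$ if $f\le g\cdot\Lambda^{-\Omega(1)}$. The constants in these two relations depend only on the model. Thus $\lesssim$ absorbs polylogarithmic factors, $f\lesssim g\ll h$ implies $f\ll h$, and $\Lambda=n^{o(1)}$.

\subsection{Concentration inequalities}

\begin{theorem}[Chernoff bounds; Theorem~2.1, Corollary~2.4 and Theorem~2.10 in \cite{jlr}]\label{thm:chernoff}
Let $X$ be binomial or hypergeometric with mean $\mu$. Then $\pr(X\le\mu/2)\le e^{-\mu/8}$, and $\pr(X\ge t)\le e^{-t}$ for all $t\ge7\mu$.
\end{theorem}

\section{Algorithms}\label{sec:alg}

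Both algorithms work in \emph{rounds} with budgets $T=1,2,4,\dots$, and each round starts from scratch. An edge is \emph{recorded} when it is read from a list or confirmed by an edge query. We assume $s_0\ne s_1$.

\subsection{The common part of a round}

A round begins by growing the two balls, choosing a hub in each, and sampling neighbors of the hubs. The variable $\ell$ holds a certified lower bound on the distance. An \textbf{output} statement ends the whole algorithm.

\begin{algorithm}[H]
\caption{$\textsc{Grow}(T)$}\label{alg:grow}
\begin{algorithmic}[1]
\For{$i\in\{0,1\}$}
\State run a BFS from $s_i$, expanding layer $k$ only if $\vol(B_k(s_i))\le T$
\If{it exhausts the component of $s_i$} \textbf{output} its path to $s_{1-i}$, or ``no path''
\EndIf
\State $k_i\gets\min\{k:\vol(B_k(s_i))>T\}$, \ $S_i\gets B_{k_i}(s_i)$, \ $F_i\gets\Gamma_{k_i}(s_i)$
\EndFor
\If{$S_0\cap S_1\ne\emptyset$} \textbf{output} a shortest $s_0$--$s_1$ path of recorded edges
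\EndIf
\State $D\gets k_0+k_1$, \ $\ell\gets D+1$
\For{$i\in\{0,1\}$}
\State $h_i\gets$ a vertex of maximum degree in $S_i$
\State $X_i\gets$ a uniformly random set of $\min\{T,\deg(h_i)\}$ neighbors of $h_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The algorithm with edge queries}

Lines 3--5 below, the \emph{probe}, look for short connections. Lines 6--11, the \emph{sweep}, try to decide whether an edge joins $F_0$ and $F_1$. The sweep is \emph{complete} if the condition on line~9 holds.

\begin{algorithm}[H]
\caption{$\QBFS_r(\cG,s_0,s_1)$}\label{alg:q}
\begin{algorithmic}[1]
\For{$T=1,2,4,\dots$}
\State $\textsc{Grow}(T)$
\For{$i\in\{0,1\}$}
\State $g_i\gets$ a vertex of maximum degree in $X_i$
\State query all pairs in $\{h_i,g_i\}\times(S_{1-i}\cup X_{1-i})$
\EndFor
\For{$i\in\{0,1\}$}
\State sort $F_i$ by increasing degree; read all lists of the longest prefix of volume $\le T$
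\State $H_i\gets$ the vertices of $F_i$ outside this prefix
\EndFor
\If{$|H_0|\cdot|H_1|\le T$}
\State query all pairs in $H_0\times H_1$
\If{no edge between $F_0$ and $F_1$ is recorded} $\ell\gets D+2$
\EndIf
\EndIf
\If{the recorded edges contain an $s_0$--$s_1$ path of length $\le\ell+r$} \textbf{output} it
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The algorithm without edge queries}

Here we look for one hub in the lists of sampled neighbors of the other. The most useful degree is not known in advance, so every degree class receives the same budget.

\begin{algorithm}[H]
\caption{$\LBFS(\cG,s_0,s_1)$}\label{alg:l}
\begin{algorithmic}[1]
\For{$T=1,2,4,\dots$}
\State $\textsc{Grow}(T)$
\For{$i\in\{0,1\}$ and $\theta\in\{1,2,4,\dots,T\}$}
\State $Y\gets\{v\in X_i:\theta\le\deg(v)<2\theta\}$
\State read all lists of a uniformly random subset of $Y$ of size $\min\{|Y|,T/\theta\}$
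\EndFor
\If{the recorded edges contain an $s_0$--$s_1$ path of length $\le\ell+1$} \textbf{output} it
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Cost of a round}

We have $|S_i|\le T+1$ and $|X_i|\le T$. Hence a round makes $O(T)$ queries in $\QBFS_r$ and $O(TL)$ queries in $\LBFS$. Paths are extracted by a BFS on the recorded edges. We store all sets in balanced search trees, so nothing of size $n$ is initialized, and we allow time $O(L)$ per query. The rounds up to budget $T$ then take total time $O(TL^2)$.

\section{Graph Models}\label{sec:model}

We use the same models as~\cite{cerf}.

\begin{definition}[Chung-Lu graph \cite{chunglu}, GIRG \cite{bkl}]
Every vertex $v$ independently draws a weight $W_v$ from a density $\Theta(w^{-\tau})$ on $[1,\infty)$. In a GIRG with parameters $\alpha>1$ and $d\in\mathbb N$, it also draws an independent uniform position $x_v$ on the torus $[0,1]^d$. The weight and, if present, the position form the \emph{type} of $v$. Given the types, each pair $uv$ is an edge independently with a probability $p_{uv}$ that is a symmetric function of the two types. In a Chung-Lu graph and in a GIRG, respectively,
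\[
p_{uv}=\Theta\Big(\min\Big\{\frac{W_uW_v}{n},1\Big\}\Big)\qquad\text{and}\qquad
p_{uv}=\Theta\Big(\min\Big\{\frac{W_uW_v}{n\|x_u-x_v\|^d},1\Big\}^\alpha\Big).
\]
\end{definition}

\subsection{Basic properties of Chung-Lu graphs and GIRGs}

We take $\|\cdot\|$ to be the maximum norm, which only affects constants. The following three facts are used without further mention.
\begin{itemize}
\item For $w\ge1$, both $\pr(W_v\ge w)$ and $\pr(w\le W_v<2w)$ are $\Theta(w^{-1-\gamma})$. Moreover $\E[W_v\mathbf 1_{W_v\ge w}]=O(w^{-\gamma})$ for all $w>0$.
\item Given the type of $u$ and the weight of $v$, the edge $uv$ is present with probability $\Theta(\min\{W_uW_v/n,1\})$. In a GIRG this follows by integration, because $\|x_u-x_v\|^d$ is uniform on $[0,2^{-d}]$ and $\alpha>1$.
\item We have $p_{uv}=\Omega(1)$ if $W_uW_v\ge n$, and in a GIRG also if $\|x_u-x_v\|^d\le1/n$.
\end{itemize}
The first lemma controls one step of a BFS.

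\begin{lemma}\label{lem:expose}
Fix $s$ and $k\ge0$. Condition on the layers $\Gamma_0(s),\dots,\Gamma_k(s)$ and on the types of their vertices, and suppose that $W(B_k(s))\le n/L$. Then for every $w>0$, the number of vertices of weight at least $w$ in $\Gamma_{k+1}(s)$ is binomial with mean $O(W(\Gamma_k(s))\,w^{-\gamma})$.
\end{lemma}
\begin{proof}
For a vertex outside $B_k(s)$, consider its type together with its edges to $B_k(s)$. Given only the types in $B_k(s)$, these data are i.i.d.\ over the outside vertices. Conditioning on the layers imposes on each outside vertex only that it has no neighbor in $B_{k-1}(s)$. This event has probability $1-O(W(B_{k-1}(s))/n)\ge1/2$. So the data remain i.i.d., and probabilities at most double. Without the condition, a vertex has weight at least $w$ and a neighbor in $\Gamma_k(s)$ with probability $O(W(\Gamma_k(s))\,w^{-\gamma}/n)$, by a union bound.
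\end{proof}

The runtime analysis uses only the following properties. Let $K=L^{4/(1-\gamma)}$, and let $c_0>0$ be a sufficiently small constant.

\begin{definition}\label{def:typical}
A graph with weights $W_v\ge1$ is \emph{typical} if the following hold for all vertices $s,u,v$ and all $k\ge0$.
\begin{enumerate}[label=\textup{(T\arabic*)}]
\item\label{T1} $W_v\le n^{1-a}L$, \ $\deg(v)\le L^2W_v$, \ and \ $W_v\le L^2\max\{1,\deg(v)\}$.
\item\label{T2} If $w\ge1$ and $\mu:=w^{-\gamma}\min\{W_v,n/w\}\ge L^2$, then $v$ has at least $c_0\mu$ neighbors of weight at least $w$.
\item\label{T3} If $u\ne v$ and $\mu(u,v):=\min\{W_u,W_v\}(W_v/n)^\gamma\ge L^2$, then $u$ and $v$ have at least $c_0\mu(u,v)$ common neighbors with weight in $[n/W_v,2n/W_v)$.
\item\label{T4} If $W(B_k(s))\le n/L$ and $w>0$, then $\Gamma_{k+1}(s)$ has at most $L^2(1+W(B_k(s))w^{-\gamma})$ vertices of weight at least $w$.
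\item\label{T5} If $M_{k+1}(s)<K$, then $|B_k(s)|\le K^3$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:typical}
A Chung-Lu graph or a GIRG with $\tau\in(2,3)$ is typical whp.
\end{proposition}
\begin{proof}
The expected number of weights above $n^{1-a}L$ is $O(L^{-1-\gamma})$. Every other assertion in \ref{T1}--\ref{T4} concerns a binomial variable, and we may ignore vertices of weight above $n$.

For \ref{T1}, given the type of $v$, its degree has mean $\Theta(W_v)$. For \ref{T2}, round $w$ up to a power of two, which changes $\mu$ by a factor of at most $4$. Given the type of $v$, the count has mean $\Omega(nw^{-1-\gamma}\min\{wW_v/n,1\})=\Omega(\mu)$.

For \ref{T3}, condition on the types of $u$ and $v$ and let $w=n/W_v$. A vertex with weight in $[w,2w)$ is adjacent to $v$ with probability $\Omega(1)$, whatever its position. So the count has mean $\Omega(nw^{-1-\gamma}\min\{W_u/W_v,1\})=\Omega(\mu(u,v))$.

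For \ref{T4}, it suffices to prove the bound with $L^2/2$ in place of $L^2$ for powers of two $w\in[1,n]$. Here Lemma~\ref{lem:expose} bounds the mean. By Theorem~\ref{thm:chernoff}, each of these polynomially many assertions fails with probability $e^{-\Omega(L^2)}$.

For \ref{T5}, call a vertex \emph{light} if its weight is below $K$, and \emph{heavy} otherwise. Expose all weights, the positions of the light vertices, and the edges between light vertices. Whp there are at least $n/K^2$ heavy vertices. In a GIRG, cut the torus into $\lceil n^{1/d}\rceil^d$ congruent cubes. Whp each contains at most $L^2$ light vertices.

Let $N=\lceil K^3\rceil$. If $s$ is light and its component in the light subgraph has at least $N$ vertices, let $A_s$ consist of the first $N$ vertices of a BFS from $s$ in that subgraph. Each heavy vertex independently has a neighbor in $A_s$ with probability $\Omega(N/(nL^2))$. In a Chung-Lu graph this holds because all $p_{uv}$ are $\Omega(1/n)$. In a GIRG it holds because $A_s$ meets at least $N/L^2$ cubes, and a vertex that falls into one of them is joined to $A_s$ with probability $\Omega(1)$. Hence $A_s$ has no heavy neighbor with probability $e^{-\Omega(K/L^2)}\le e^{-\Omega(L^2)}$, and whp every $A_s$ has one. If $B_{k+1}(s)$ were light and $|B_k(s)|>K^3$, then $A_s\subseteq B_k(s)$, so $B_{k+1}(s)$ would contain a heavy vertex. This is a contradiction.
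\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Correctness}

\begin{lemma}\label{lem:correct}
On every graph, both algorithms terminate. Moreover, $\QBFS_r$ is $r$-correct and $\LBFS$ is $1$-correct.
\end{lemma}
\begin{proof}
Line 3 of \textsc{Grow} gives an exact answer, and it applies at the latest when $T\ge2|\cE|$. The balls $S_0,S_1$ intersect if and only if $\dist(s_0,s_1)\le k_0+k_1$. In that case some vertex of a shortest path lies in both, so the two BFS trees contain a shortest path and line~5 is exact.

Otherwise $\dist(s_0,s_1)\ge D+1$, with equality only if an edge joins $F_0$ and $F_1$. A complete sweep records every such edge: either it has an endpoint outside $H_0\cup H_1$, whose list is read, or it is queried. So $\ell\le\dist(s_0,s_1)$ at all times, and the claim follows from the output rules.
\end{proof}

\subsection{Runtime}

In this subsection $\cG$ is a fixed typical graph, and all probabilities refer to the choices of the algorithm. We write \emph{wop} (with overwhelming probability) for probability $1-n^{-\omega(1)}$, uniformly over $\cG$, $s_0$ and $s_1$.

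\subsubsection{The heaviest vertex of a ball}

We first show that a single vertex accounts for the weight of a ball. The ratio of total to maximum weight grows by at most a polylogarithmic factor per layer, and only $O(\log\log n)$ layers matter.

\begin{proposition}\label{prop:ball}
Let $w^*=(n/L^2)^{1-a}$. For every $s$ and every $k\ge0$,
\begin{align}
M_{k+1}(s)&\ge\min\big\{(M_k(s)/L^2)^{1/\gamma},\,w^*\big\},\label{eq:climb}\\
M_k(s)&\gtrsim\min\big\{W(B_k(s)),\,n^{1-a}\big\}.\label{eq:ball}
\end{align}
\end{proposition}
\begin{proof}
We omit $s$ from the notation. Let $w$ be the right-hand side of \eqref{eq:climb}. We may assume $w\ge1$. Since $M_kw^{-\gamma}\ge L^2$ and $nw^{-1-\gamma}\ge L^2$, property \ref{T2} gives the heaviest vertex of $B_k$ a neighbor of weight at least $w$. This proves \eqref{eq:climb}.

For \eqref{eq:ball} we may assume $M_k<w^*$. Then \eqref{eq:climb} yields
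\begin{equation}\label{eq:step}
M_j\le L^2M_{j+1}^\gamma\qquad\text{for all }j<k.
\end{equation}
Put $R_j=W(B_j)/M_j\ge1$. Let $j_0$ be the largest $j\le k$ with $M_{j+1}<K$, or $j_0=0$ if there is none. Then $R_{j_0}\le|B_{j_0}|\le K^3$ by \ref{T5}. For $j_0+2\le j<k$ we have $M_j\ge K$, so $L^2\le M_j^{(1-\gamma)/2}$, and \eqref{eq:step} gives $M_{j+1}\ge M_j^{(1+\gamma)/(2\gamma)}$. The exponent exceeds $1$ and $M_k\le n$, so $k-j_0=O(\log\log n)$.

Suppose that $j<k$ and $W(B_j)\le n/L$. Summing \ref{T4} over the powers of two $w\in[1,M_{j+1}]$ gives
\[
W(\Gamma_{j+1})\le\sum_w2wL^2\big(1+W(B_j)w^{-\gamma}\big)=O\Big(L^2\big(M_{j+1}+R_jM_jM_{j+1}^{1-\gamma}\big)\Big)=O(L^4R_jM_{j+1}),
\]
where the last step uses \eqref{eq:step}. As $W(B_j)\le R_jM_{j+1}$, it follows that $R_{j+1}\le L^5R_j$. By induction, $R_j\le K^3L^{5(j-j_0)}\lesssim1$ for $j_0\le j\le k$. The hypothesis $W(B_j)\le n/L$ holds at each step because $W(B_j)=R_jM_j\lesssim w^*$. Finally, $R_k\lesssim1$ gives \eqref{eq:ball}.
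\end{proof}

\subsubsection{The state of a round}

Consider a round with $T\le\sqrt n$ in which \textsc{Grow} produces no output. Then $S_0$ and $S_1$ are disjoint and contain no isolated vertices. We describe the round by the quantities
\[
y_i=W_{h_i}\qquad\text{and}\qquad z_i=\max\big\{T^\gamma,\;W(B_{k_i-1}(s_i))\big\},
\]
which do not depend on the samples.

\begin{lemma}\label{lem:state}
For $i\in\{0,1\}$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $z_i\lesssim T\lesssim y_i$.
\item If $z_i>T^\gamma$, then $M_{k_i-1}(s_i)\gtrsim z_i$.
\item $y_i^\gamma\gtrsim\min\{z_i,n^a\}$.
\item For $t>0$, the number $N_i(t)$ of vertices of degree at least $t$ in $F_i$ satisfies $N_i(t)\lesssim1+z_it^{-\gamma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \ref{T1}, weights and degrees in $S_i$ agree up to a factor $L^2$. Therefore $z_i\lesssim T\lesssim W(S_i)$ and $y_i\gtrsim M_{k_i}(s_i)$. Since $T\le n^{1-a}$, parts (a) and (b) follow from \eqref{eq:ball}. If $z_i=T^\gamma$, then (c) follows from (a). Otherwise it follows from (b) and \eqref{eq:climb}, because $(1-a)\gamma=a$. Part (d) is trivial if $k_i=0$, and otherwise it follows from \ref{T4} with $w=t/L^2$.
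\end{proof}

The next two lemmas describe what the samples contain.

\begin{lemma}\label{lem:sample}
Let $A\subseteq\Gamma(h_i)$ be chosen independently of $X_i$, with $|A|T/y_i\gg1$. Then wop $|A\cap X_i|\gtrsim|A|T/y_i$.
\end{lemma}
\begin{proof}
The variable $|A\cap X_i|$ is hypergeometric with mean $|A|\min\{1,T/\deg(h_i)\}$. Both $T$ and $\deg(h_i)$ are $\lesssim y_i$, so the mean is $\gtrsim|A|T/y_i$. By Theorem~\ref{thm:chernoff}, the failure probability is $\exp(-\Lambda^{\Omega(1)})=n^{-\omega(1)}$.
\end{proof}

\begin{lemma}\label{lem:common}
Suppose that $y_0\le y_1$ and $Ty_1^\gamma\gg n^\gamma$. Let $w=n/y_1$, and let $A$ be the set of common neighbors of $h_0$ and $h_1$ with weight in $[w,2w)$. Then $|A|\ge c_0y_0w^{-\gamma}\gg1$, and wop $|A\cap X_0|\gtrsim Tw^{-\gamma}\gg1$. The condition $Ty_1^\gamma\gg n^\gamma$ always holds if $T\ge n^a\Lambda$.
\end{lemma}
\begin{proof}
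We have $\mu(h_0,h_1)=y_0w^{-\gamma}\gtrsim Tw^{-\gamma}\gg1$. Apply \ref{T3} and Lemma~\ref{lem:sample}. If $T\ge n^a\Lambda$, then $Ty_1^\gamma\gtrsim T^{1+\gamma}\ge n^\gamma\Lambda^{1+\gamma}$.
\end{proof}

\subsubsection{The algorithm with edge queries}

We say that a round \emph{finds length $m$} if its recorded edges contain an $s_0$--$s_1$ path of length at most $m$.

\begin{lemma}[Probe]\label{lem:probe}
In $\QBFS_r$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $T\max\{y_0,y_1\}^\gamma\gg n^\gamma$, then wop the round finds length $D+2$.
\item If $T\ge n^{\gamma/2}\Lambda$, then wop the round finds length $D+3$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry let $y_0\le y_1$. For (a), Lemma~\ref{lem:common} shows that wop $X_0$ contains a neighbor of $h_1$, and the probe records this edge.

If $y_1\ge\sqrt n$, then (b) follows from (a). So let $y_1<\sqrt n$, and note that $y_in^{-\gamma/2}\gtrsim\Lambda$ for both $i$. By \ref{T2}, $h_1$ has at least $c_0y_1n^{-\gamma/2}$ neighbors of weight at least $\sqrt n$. By Lemma~\ref{lem:sample}, wop one of them is in $X_1$, and then $W_{g_1}\gtrsim\sqrt n$ by \ref{T1}. Condition on such an $X_1$. If $g_1=h_0$, the edge $h_0h_1$ is recorded and we are done. Otherwise $\mu(h_0,g_1)\gtrsim y_0n^{-\gamma/2}$. By \ref{T3} and Lemma~\ref{lem:sample}, wop some $v\in X_0$ is adjacent to $g_1$. The edges $h_0v$, $vg_1$ and $g_1h_1$ are then all recorded.
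\end{proof}

\begin{lemma}[Sweep]\label{lem:sweep}
If $z_0z_1\ll T^{1+\gamma}$, then the sweep is complete. In that case the round finds length $D+1$ or sets $\ell=D+2$.
\end{lemma}
\begin{proof}
Suppose that $H_i\ne\emptyset$, and let $\theta$ be the smallest degree in $H_i$. The vertices of $F_i$ of degree at most $\theta$ have volume greater than $T$. By Lemma~\ref{lem:state}(d),
\[
T<\sum_{v\in F_i}\min\{\deg(v),\theta\}=\int_0^\theta N_i(t)\,dt\lesssim\theta+z_i\theta^{1-\gamma}.
\]
So $\theta\gtrsim T$ or $\theta\gtrsim(T/z_i)^{1/(1-\gamma)}$. Since $z_i\ge T^\gamma$, the second bound holds in both cases, and
\[
|H_i|\le N_i(\theta)\lesssim1+z_i(z_i/T)^{\gamma/(1-\gamma)}\le2\,(z_i/T^\gamma)^{1/(1-\gamma)}.
\]
Hence $|H_0||H_1|\lesssim(z_0z_1/T^{2\gamma})^{1/(1-\gamma)}\ll T$. The second assertion is immediate from line~11.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
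Correctness is Lemma~\ref{lem:correct}. By Proposition~\ref{prop:typical} we may assume that $\cG$ is typical. Fix $s_0,s_1$, and let $T$ be the power of two in $[n^{\rho_r}\Lambda,2n^{\rho_r}\Lambda)$. We show that round $T$, if it is reached, wop produces an output. The runtime is then $O(TL^2)=n^{\rho_r+o(1)}$. We may assume that \textsc{Grow} produces no output.

\emph{Case $r=2$.} By Lemma~\ref{lem:probe}(b), wop the round finds length $D+3\le\ell+2$.

\emph{Case $r=1$.} If $y_i^\gamma\ge n^{\gamma-\rho_1}$ for some $i$, then by Lemma~\ref{lem:probe}(a) wop the round finds length $D+2\le\ell+1$. Suppose not. Since $\gamma-\rho_1=\rho_1(1+\gamma)/2<a$, Lemma~\ref{lem:state}(c) gives $z_i\lesssim n^{\gamma-\rho_1}$ for both $i$. Therefore
\[
z_0z_1\lesssim n^{\rho_1(1+\gamma)}\ll T^{1+\gamma}.
\]
By Lemma~\ref{lem:sweep}, the round finds length $D+1$ or sets $\ell=D+2$. In the latter case it wop finds length $D+3=\ell+1$, by Lemma~\ref{lem:probe}(b).

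\emph{Case $r=0$.} As $T\ge n^a\Lambda$, Lemmas~\ref{lem:common} and~\ref{lem:probe}(a) show that wop the round finds length $D+2$. If $z_0z_1\le T^{1+\gamma}\Lambda^{-\gamma/2}$, we are therefore done by Lemma~\ref{lem:sweep}.

Otherwise we show that the probe finds length $D+1$. By symmetry let $z_0\ge z_1$. Since $z_0z_1>T^{2\gamma}$, we have $z_0>T^\gamma$. By Lemma~\ref{lem:state}(b), some $f\in B_{k_0-1}(s_0)$ has $W_f\gtrsim z_0$. By parts (a) and (c) of that lemma, $z_1\lesssim n^a\Lambda$ and hence $y_1^\gamma\gtrsim z_1/\Lambda$. It follows that
\[
\mu(f,h_1)=\frac{\min\{W_fy_1^\gamma,\;y_1^{1+\gamma}\}}{n^\gamma}\gtrsim\frac{\min\{z_0z_1/\Lambda,\;T^{1+\gamma}\}}{n^\gamma}\ge\Lambda^{\gamma/2}.
\]
By \ref{T3}, $f$ and $h_1$ have a common neighbor. It lies in $S_0$, so the probe records its edge to $h_1$. This gives length $D+1\le\ell$.
\end{proof}

\subsubsection{The algorithm without edge queries}

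\begin{proof}[Proof of Theorem~\ref{thm:list}]
Let $T$ be the power of two in $[n^\sigma\Lambda,2n^\sigma\Lambda)$. As before, it suffices to show that on a typical graph round $T$ wop finds length $D+2$, assuming that \textsc{Grow} produces no output. By symmetry let $y_0\le y_1$. Since $\sigma>a$, Lemma~\ref{lem:common} applies. Let $w=n/y_1$ and $A$ be as in that lemma.

\emph{Case $w\ge n^\sigma$.} The set $A\cap X_0\subseteq\Gamma(h_1)$ is independent of $X_1$, and wop
\[
\frac{|A\cap X_0|\,T}{y_1}\gtrsim\frac{T^2w^{1-\gamma}}{n}\ge\Lambda^2n^{\sigma(3-\gamma)-1}=\Lambda^2.
\]
By Lemma~\ref{lem:sample}, wop $X_0\cap X_1\ne\emptyset$, which gives length $D+2$.

\emph{Case $w<n^\sigma$.} By \ref{T1}, all degrees in $A$ lie in $[w/L^2,2L^2w]$. So there is a power of two $\theta\ge1$ with $w\lesssim\theta\lesssim w$ for which the set
\[
C=\{v\in\Gamma(h_0):\theta\le\deg(v)<2\theta\}
\]
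satisfies $|A\cap C|\gtrsim|A|$. Note that $T/\theta\gtrsim\Lambda$. Property \ref{T4}, applied to $B_0(h_0)$ with threshold $\theta/L^2$, gives $|C|\lesssim1+y_0w^{-\gamma}\lesssim|A\cap C|$. By Lemma~\ref{lem:sample}, wop $Y=X_0\cap C$ meets $A$.

If $|Y|\le T/\theta$, the lists of all vertices in $Y$ are read. Conditioned on any value $|Y|>T/\theta$, the vertices whose lists are read form a uniformly random subset of $C$ of size $T/\theta$. This subset misses $A$ with probability at most
\[
\exp\Big(-\frac T\theta\cdot\frac{|A\cap C|}{|C|}\Big)=n^{-\omega(1)}.
\]
Thus wop the list of a vertex in $A$ is read. It contains $h_0$ and $h_1$, which gives length $D+2$.
\end{proof}

\subsection{Lower bounds}

From now on $\cG$ is a Chung-Lu graph with randomly ordered lists. In part~(iii) of Theorem~\ref{thm:lower}, the adversary picks $s_0\ne s_1$ uniformly among the vertices with weight in $[n^{1-\sigma},2n^{1-\sigma})$. Whp there are many such vertices, since $\sigma>a$.

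\subsubsection{What an algorithm can learn}

We first normalize the algorithm. Initially the set $S$ of \emph{seen} vertices is $\{s_0,s_1\}$, and the degree of every seen vertex is disclosed for free. There are three \emph{operations}.
\begin{itemize}
\item A \emph{touch} names an unseen vertex, which becomes seen.
\item A \emph{read} returns an unread entry of the list of a seen vertex, and this entry becomes seen.
\item A \emph{test} is an edge query for a pair of seen vertices that has not been tested before.
\end{itemize}
Every query can be simulated by at most three operations, so it suffices to count operations. An edge is \emph{revealed} once it has been read, from either end, or confirmed by a test. The next three lemmas apply to any procedure that makes at most $T\le\sqrt n$ touches and reads in total, and any number of tests.

Call the weights and degrees \emph{good} if they satisfy \ref{T1} and, for a small constant $c_1>0$,
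\begin{align}
\sum_v\deg(v)\min\{\deg(v),\theta\}&\le2L^6\,n\theta^{1-\gamma}\qquad\text{for all }\theta\ge1,\label{eq:moment}\\
\tfrac12\vol(\cV)-\vol(\{v:W_v>L\})&\ge c_1n.\label{eq:lightedges}
\end{align}
They are good whp. Indeed, $\E[W_v\min\{W_v,\theta\}]=O(\theta^{1-\gamma})$. By Markov's inequality, whp $\sum_vW_v\min\{W_v,\theta\}\le L^2n\theta^{1-\gamma}$ for all powers of two $\theta\le2n$, and \ref{T1} turns this into \eqref{eq:moment}. For \eqref{eq:lightedges}, whp there are $\Omega(n)$ edges because all $p_{uv}$ are $\Omega(1/n)$, while the subtracted term has mean $O(nL^{-\gamma})$.

We want to condition on all weights and degrees without telling the algorithm where the hubs are. To this end we run it on the input relabelled by an independent uniform permutation $\pi$, which does not change the distribution of the input. We describe the run in terms of the original names. In Lemmas~\ref{lem:switch}--\ref{lem:close} we condition on good weights and degrees, on $s_0\ne s_1$, and on the random choices of the algorithm.

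The \emph{history} $\cH$ consists of the operations and answers so far, together with the restriction of $\pi$ to $S$. Each value of $\cH$ is the intersection of an event about $\pi$ and an event about $\cG$. Hence, given $\cH$, a touch hits a uniformly random unseen vertex, and $\cG$ is conditioned only on its weights, its degrees and the recorded answers.

\begin{lemma}\label{lem:switch}
If $u\neq v$ and $uv$ is not a revealed edge, then $\pr(uv\in\cE\mid\cH)\lesssim\deg(u)\deg(v)/n$.
\end{lemma}
\begin{proof}
We may assume that both degrees are positive. By \ref{T1} the claim is trivial if $W_uW_v\ge n/L$, so assume otherwise. Let $G$ be a graph with ordered lists that contains $uv$ and has positive probability given $\cH$. Choose an edge $bb'$ of $G$ such that $b$ and $b'$ have weight at most $L$ and lie outside $S\cup\Gamma(u)\cup\Gamma(v)$. By \eqref{eq:lightedges}, at least $c_1n$ edges meet the weight condition. By \ref{T1}, the second condition excludes at most $L^3(|S|+2n^{1-a}L^3)=o(n)$ of them.

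Replace $uv$ and $bb'$ by $ub$ and $vb'$, reusing the same four list positions. None of these positions has been read, and none of the four pairs has been tested. So the resulting simple graph $G'$ has the same degrees as $G$ and is consistent with $\cH$. The list orders of $G$ and $G'$ are equally likely. Hence
\[
\frac{\pr(G'\mid\cH)}{\pr(G\mid\cH)}\ge\frac{p_{ub}\,p_{vb'}\,(1-p_{uv})(1-p_{bb'})}{p_{uv}\,p_{bb'}}=\Omega(1),
\]
because each of the four pairs has weight product $o(n)$. Each $G$ admits $\Omega(n)$ such switchings. Each $G'$ arises from at most $\deg(u)\deg(v)$ of them, since $b$ and $b'$ are neighbors of $u$ and $v$ in $G'$ and determine the switching. Summing over all switchings gives $\Omega(n)\cdot\pr(uv\in\cE\mid\cH)\le\deg(u)\deg(v)$.
\end{proof}

Consider a read at a vertex $u$ that has $j$ unread positions. Given $\cH$, the entries in these positions are exchangeable. Call $\kappa=\deg(u)/j$ the \emph{price} of the read. If $uv$ is not yet revealed, then
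\begin{equation}\label{eq:read}
\pr(\text{the read returns }v\mid\cH)=\frac{\pr(uv\in\cE\mid\cH)}{j}\lesssim\kappa\min\Big\{\frac{\deg(v)}n,\frac1{\deg(u)}\Big\}.
\end{equation}
The prices of successive reads at $u$ increase, and their average over the whole list is a harmonic number, which is at most $1+L$. So the total price of all reads is at most $(1+L)T$.

\begin{lemma}\label{lem:volume}
Whp $\vol(S\setminus\{s_0,s_1\})\le\Lambda T^{1/\gamma}$ at the end of the procedure.
\end{lemma}
\begin{proof}
Let $\theta=\Lambda T^{1/\gamma}$. A touch hits a given vertex with probability at most $2/n$. Together with \eqref{eq:read}, this shows that a non-isolated vertex $v\notin\{s_0,s_1\}$ becomes seen with probability $\lesssim T\deg(v)/n$. By \eqref{eq:moment},
\[
\E\sum_{v\in S\setminus\{s_0,s_1\}}\min\{\deg(v),\theta\}\lesssim T\theta^{1-\gamma}=\theta\Lambda^{-\gamma}.
\]
If the volume exceeds $\theta$, then this sum is at least $\theta$. Markov's inequality finishes the proof.
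\end{proof}

\begin{lemma}\label{lem:close}
Fix $k\ge0$ and $U,V\ge1$. Let $R\subseteq S$ be the set of vertices joined to $s_0$ or $s_1$ by a path of at most $k$ revealed edges. Consider the event that at the end $\vol(S)\le U$, $\vol(R)\le V$, and the revealed edges contain an $s_0$--$s_1$ path of length at most $2k+2$. Its probability is $\lesssim(T+V)U/n$. If there are no tests, it is $\lesssim TU/n$.
\end{lemma}
\begin{proof}
Both $S$ and $R$ only grow, so we may stop the procedure as soon as one of the volume bounds fails. Consider the edge of the path that is revealed last. Just before that moment both its endpoints are seen. The two remaining pieces of the path have total length at most $2k+1$, so one endpoint lies in $R$. It thus suffices to bound the expected number of operations that reveal a new edge between the current sets $R$ and $S$.

By \eqref{eq:read}, a read of price $\kappa$ does so with conditional probability $\lesssim\kappa U/n$. These terms sum to $\lesssim TU/n$. By Lemma~\ref{lem:switch}, a test of $(u,v)\in R\times S$ does so with conditional probability $\lesssim\deg(u)\deg(v)/n$. The tested pairs are distinct, and all of them lie in $R\times S$ at the time of the last such test. So these terms sum to $\lesssim VU/n$.
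\end{proof}

\subsubsection{What an algorithm must learn}

The next lemma is deterministic. It is the only place where we use correctness on all graphs.

\begin{lemma}\label{lem:rewire}
Suppose that an $r$-correct algorithm halts after at most $\sqrt n$ operations on a graph satisfying \ref{T1}.
\begin{enumerate}[label=(\alph*)]
\item If it outputs a path, then all edges of this path are revealed.
\item Let $r<\infty$, $u\in B_k(s_0)$ and $v\in B_k(s_1)$. If each of $u,v$ has at least five unrevealed edges and the pair $uv$ was not tested, then the algorithm outputs a path of length at most $2k+1+r$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts we modify only unread list entries, untested pairs and degrees of unseen vertices. With the same random choices, the algorithm then gives the same output on the modified graph. The vertices $b,b'$ below exist because $|S|$ and all degrees are $o(n)$.

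(a) Suppose that an edge $uv$ of the path is unrevealed. Take distinct $b,b'\notin S\cup\Gamma(u)\cup\Gamma(v)$. Replace $uv$ by $ub$ and $vb'$, reusing the two list positions of $uv$ and extending the lists of $b$ and $b'$. The output is not a path in the new graph, a contradiction.

(b) This is clear if $u=v$ or $uv\in\cE$. Otherwise fix shortest paths from $s_0$ to $u$ and from $s_1$ to $v$. Together they use at most four edges at any vertex, so there are unrevealed edges $uu'$ and $vv'$ on neither path. Take distinct $b,b'\notin S\cup\{u',v'\}\cup\Gamma(u')\cup\Gamma(v')$. Replace $uu'$ and $vv'$ by $uv$, $u'b$ and $v'b'$, reusing the four list positions and extending the lists of $b$ and $b'$. In the new graph $\dist(s_0,s_1)\le2k+1$, and the output must be valid there too.
\end{proof}

\subsubsection{Hard pairs}

A pair is hard when the weights of its two balls pass close to a critical power of $n$. The following lemma shows that any such power is approached with constant probability.

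\begin{lemma}\label{lem:tuned}
Fix $x,\eta\in(0,1/2)$. There are $c'>0$ and $k=k(n)\ge1$ such that, with probability at least $c'$, two independent uniformly random vertices $s_0,s_1$ both satisfy
\begin{equation}\label{eq:tuned}
M_{k-1}(s)\ge n^{\gamma x},\qquad M_k(s)\ge n^x,\qquad W(B_k(s))\le n^{x+\eta}.
\end{equation}
\end{lemma}
\begin{proof}
If $Z$ is the fraction of vertices satisfying \eqref{eq:tuned}, the probability in question is $\E[Z^2]\ge\E[Z]^2$. So it suffices to treat one fixed vertex $s$.

Let $J$ be a large constant and $J'=(2J+1)/\eta$. Choose the integer $k=\Theta(\log\log n)$ with $\gamma^kxL\in[J',J'/\gamma)$. For $0\le j\le k$ put
\[
t_j=\gamma^{k-j}xL,\qquad w_j^-=e^{t_j+j+J},\qquad w_j^+=e^{(1+\eta)t_j-j-J},\qquad\lambda_j=e^{(1-\gamma)(j+J)-\gamma}.
\]
Then $w_j^-(w_{j+1}^-)^{-\gamma}=\lambda_j$ and $w_j^+(w_{j+1}^+)^{-\gamma}=1/\lambda_j$, and $2w_0^-\le w_0^+$. Since $w_0^-$ is bounded, the event $W_s\in[w_0^-,2w_0^-)$ has probability $\Omega(1)$. We condition on it. The implicit constants in the next two paragraphs do not depend on $J$.

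Let $A_j$ be the set of vertices with weight in $[w_j^-,2w_j^-)$. These sets are disjoint. As $w_k^-=n^{x+o(1)}=o(\sqrt n)$, whp $|A_j|=\Omega(n(w_j^-)^{-1-\gamma})$ for all $j\le k$. Given such weights, start at $s\in A_0$ and repeatedly move from the current vertex in $A_j$ to a neighbor in $A_{j+1}$. Each step examines new pairs, so step $j$ fails with probability $e^{-\Omega(\lambda_j)}$. If no step fails, then $M_j(s)\ge e^{t_j}$ for all $j\le k$. This gives the first two inequalities in \eqref{eq:tuned}.

For the third, note that $\sum_{j\le k}w_j^+\le(k+1)n^{(1+\eta)x}\le n^{x+\eta}\le n/L$. Suppose that $W(\Gamma_i(s))\le w_i^+$ for all $i\le j$, which is true for $j=0$. Conditionally on these layers, Lemma~\ref{lem:expose} gives
\[
\E\sum_{v\in\Gamma_{j+1}(s)}\min\{W_v,w_{j+1}^+\}=\int_0^{w_{j+1}^+}O(w_j^+w^{-\gamma})\,dw=O(w_{j+1}^+/\lambda_j).
\]
By Markov's inequality, $W(\Gamma_{j+1}(s))>w_{j+1}^+$ with probability $O(1/\lambda_j)$.

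The total failure probability is at most $o(1)+\sum_j\big(e^{-\Omega(\lambda_j)}+O(1/\lambda_j)\big)$, which is below $1/2$ if $J$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\eps$ is small. Let $\eta=\eps/8$, and stop the algorithm after $T=n^{\rho-\eps}$ operations. We say that it is \emph{fast} if it has halted by then. Since $\eps$ is arbitrary, it suffices to show that with probability $\Omega(1)$ it is not fast. We discard the event, of probability $o(1)$, that $\cG$ is not typical, the weights and degrees are not good, or $s_0=s_1$.

For parts (i) and (ii) we choose $x$ in each case and take $k$ from Lemma~\ref{lem:tuned}. Let $\mathcal A$ be the event that both endpoints satisfy \eqref{eq:tuned}. We show that $\pr(\mathcal A\text{ and fast})=o(1)$. On $\mathcal A$, property \ref{T1} gives
\[
\vol\big(B_k(s_0)\cup B_k(s_1)\big)\le V:=n^{x+2\eta},
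\]
and in particular $\vol(R)\le V$. If $x>a$, then on $\mathcal A$ we also have $\dist(s_0,s_1)\le2k+2$, because by \ref{T3} the heaviest vertices of the two balls coincide or have a common neighbor.

Uniform endpoints have expected degree $O(1)$, so Lemma~\ref{lem:volume} shows that whp
\[
\vol(S)\le2\Lambda T^{1/\gamma}\le U:=n^{\rho/\gamma-\eps}.
\]
Whenever $\rho\le a$, we have $TU/n=n^{\rho/a-1-2\eps}\le n^{-2\eps}$.

\emph{Arbitrary paths: part (i) for $r\ge2$ and part (ii) for $r\ge1$.} Take $x=a+\eta$. On $\mathcal A$ the endpoints are connected, so a fast algorithm reveals a path between them by Lemma~\ref{lem:rewire}(a). Apply Lemma~\ref{lem:close} with $n$ in place of $k$ and $U$ in place of $V$. Without tests and for $\rho=a$, it gives the bound $TU/n=n^{-2\eps}$. With tests and for $\rho=\gamma/2$, the additional term is $U^2/n=n^{-2\eps}$.

\emph{Part (i), $r=0$.} Here $\rho=a$, and we take $x=a+\eta$. On $\mathcal A$, a fast algorithm reveals a path of length at most $2k+2$. Since $VU/n=n^{3\eta-\eps}$, this has probability $o(1)$ by Lemma~\ref{lem:close}.

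\emph{Part (i), $r=1$.} Here $\rho=\rho_1$. Take $x=1-\rho_1/\gamma=\frac{1+\gamma}{3+\gamma}$ and $w=n^{\rho_1/2}$, so that $n^{\gamma x}w^{-\gamma}=w$ and $T=w^2n^{-\eps}$. On $\mathcal A$, apply \ref{T2} to the heaviest vertex of $B_{k-1}(s_i)$, noting that $n/w\ge n^{\gamma x}$. It shows that $B_k(s_i)$ contains at least $c_0w$ vertices of weight at least $w$, and hence of degree at least $w/L^2$.

At most $T$ edges are revealed, so only $O(L^2T/w)=o(w)$ of these vertices have fewer than five unrevealed edges. The others form $\Omega(w^2)$ pairs in $B_k(s_0)\times B_k(s_1)$, and one of these pairs is untested. By Lemma~\ref{lem:rewire}, a fast algorithm reveals a path of length at most $2k+2$. Since $VU/n=n^{2\eta-\eps}$, this has probability $o(1)$ by Lemma~\ref{lem:close}.

\emph{Part (ii), $r=0$.} Here $\rho=1/2$, and we take $x=1/2-4\eta$. On $\mathcal A$, each ball $B_k(s_i)$ contains a vertex of degree at least $n^x/L^2\ge T+5$. There are no tests, so by Lemma~\ref{lem:rewire}(b) the algorithm can be fast only if $\dist(s_0,s_1)\le2k+1$.

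To see that this is unlikely, consider an auxiliary procedure. It runs a BFS to depth $k$ from both endpoints, aborting if it needs more than $V$ reads, and then tests all pairs of seen vertices. On $\mathcal A$ it does not abort, and it ends with $S=B_k(s_0)\cup B_k(s_1)$. So it reveals every $s_0$--$s_1$ path of length at most $2k+1$. Lemma~\ref{lem:close}, with $V$ in place of both $T$ and $U$, bounds the probability that $\mathcal A$ holds and such a path exists by $\lesssim V^2/n=n^{-4\eta}$.

\emph{Part (iii).} Here $\rho=\sigma<1/2$. By \ref{T1}, $n^{1-\sigma}\lesssim\deg(s_i)\lesssim n^{1-\sigma}$, so $\deg(s_i)\ge2T+5$. By Lemma~\ref{lem:rewire} with $k=0$, a fast algorithm reveals a path of length at most $2$.

By \eqref{eq:read}, the probability that some read reveals a new edge by returning $s_0$ or $s_1$ is $\lesssim Tn^{-\sigma}=n^{-\eps}$. If this does not happen, the path has the form $s_0vs_1$, and each edge $s_iv$ is revealed by a read at $s_i$. Such a read has price at most $2$. By \eqref{eq:read}, given the history, it reveals $s_iv$ with probability $\lesssim\min\{\deg(v),n^\sigma\}/n$. We sum over $v$ and over the times of the two reads. By \eqref{eq:moment}, the probability of revealing such a path is
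\[
\lesssim\frac{T^2}{n^2}\sum_v\min\{\deg(v),n^\sigma\}^2\lesssim T^2n^{\sigma(1-\gamma)-1}=n^{-2\eps}.
\]
So whp the algorithm is not fast.
\end{proof}

\end{document}
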